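# Worst-Case Study of Restarts in Local Search for k-SAT and MAX-k-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schöning's random walk solves $k$-SAT with $N$ variables in time $(2-2/k)^N$. Hirsch's version of it finds a $(1-\epsilon)$-approximate solution of MAX-$k$-SAT in time $2^{(1-\Omega(\epsilon/k))N}$. Both restart exponentially often, and Hirsch asked whether polynomially many restarts give the same bounds.

We show that they do not. Let the walk choose its unsatisfied clause uniformly, and let it mix in flips of random variables at any fixed rate. For $k\ge3$, once the number of restarts falls below Schöning's by a factor $N^4$, the best worst-case time is $\phi_k^N$ up to a polynomial factor. Here $\phi_k$ is the Monien–Speckenmeyer constant, $\phi_3=1.618\ldots$ For MAX-2-SAT and $\epsilon\le0.001$, Hirsch's unmodified walk with polynomially many restarts is exponentially slower than exhaustive search.

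We then show what can replace restarts. Random moves of a large constant size $\ell$ reduce the base for $k$-SAT to $2-2/k+\Theta(\log^2\ell/\ell)$. Hill climbing with such moves and no restarts approximates MAX-$k$-SAT in expected time $2^{(1-\frac14\sqrt{\epsilon/k})N}$. For fixed $k\ge2$, this saving in the exponent is optimal up to a factor $O(\log(1/\epsilon))$ among searches steered only by whether single flips improve the assignment.

## 1 Introduction

The worst-case analysis of local search and its practice treat restarts very differently. The proofs use exponentially many short runs, while experiments often find that one long run does equally well [12,19]. The last open question of Hirsch [11] asks whether the known worst-case bounds survive with polynomially many restarts. We answer this question and determine what the restarts are worth.

**Basic definitions.** A formula in $k$-CNF is a multiset of clauses, each with at most $k$ literals on distinct variables. The number of variables is $N$, and $\mathrm{OptVal}(F)$ is the largest number of clauses of $F$ that one assignment satisfies. An assignment is *admissible* if it satisfies at least $(1-\epsilon)\mathrm{OptVal}(F)$ clauses.

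The numbers $k$ and $\epsilon$ are constants, $N$ is sufficiently large, and informal time bounds omit polynomial factors. The *saving* of a bound $2^{(1-s)N}$ is $s$. We write $\log$ for the binary logarithm and $h$ for the binary entropy.

We use three kinds of steps.

- A *walk step* chooses an unsatisfied clause uniformly and flips a uniformly chosen variable of it.
- A *blind step* flips a uniformly chosen variable of the formula.
- A *greedy step* chooses a variable uniformly and flips it if this increases the number of satisfied clauses.

**Worst-Case Time Bounds for SAT.** Monien and Speckenmeyer [15] solved $k$-SAT by branching in time $\phi_k^N$, where $\phi_k$ is the root in $(1,2)$ of
$$\phi^k-2\phi^{k-1}+1=0 .$$
These roots increase with $k$. We have $\phi_3=1.618\ldots$, $\phi_4=1.839\ldots$, and $2-\phi_k=\Theta(2^{-k})$.

Papadimitriou [17] proved that walk steps solve 2-SAT in quadratic expected time without restarts. For $k\ge3$, Schöning [20] proved that $3N$ walk steps from a random assignment solve a satisfiable formula with probability at least $(2-2/k)^{-N}/\mathrm{poly}(N)$. Recent preprints [5,16] give subexponential algorithms by other methods.

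**Worst-Case Time Bounds for MAX-SAT.** Hirsch [11] showed that restarted walks find an admissible assignment with saving $\Omega(\epsilon/k)$. The saving was raised to $\Omega(\epsilon)$ in [6], and to $\epsilon^{1/3}$ up to logarithmic factors in [1]. Buhrman et al. [4] observed that for fixed $k$ plain random sampling has saving $\Omega(\epsilon\log(1/\epsilon))$, which exceeds what was proved for local search.

Exact algorithms with constant saving are now known for $k=2$ [22] and for every $k$ [2]. Subexponential time has been reported for formulas of bounded density [14]. Our bounds do not compete with these algorithms. They concern local search itself.

**Local Search Algorithms and Our Results.** It has long been known that a single walk can take exponential time on 3-CNF [18]. Further lower bounds for local search appear in [7,10], and [3] compares walks with and without restarts on random formulas by heuristic methods. An exponential lower bound alone does not answer Hirsch's question, which is about the base of the exponent. We prove the following.

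1. For $k\ge3$, mix walk steps and blind steps in any fixed proportion. With at most $(2-2/k)^N/N^4$ runs, the best worst-case time for $k$-SAT is $\phi_k^N$, and a single run attains it (Theorem 2). Restarts therefore raise the saving from $\Theta(2^{-k})$ to $\Theta(1/k)$, and there is no intermediate trade-off.

2. For $k\ge2$, the worst-case saving of Hirsch's algorithm is $\Theta(\epsilon\log(1/\epsilon))$, the same order that its initial assignments give alone. With polynomially many restarts and $\epsilon\le0.001$, it needs time $2.03^N$ (Theorem 4).

3. Random moves of constant size $\ell$ can replace the restarts of any memoryless local search with runs of length at most $3N$. The cost is a factor $2^{O(N\log^2\ell/\ell)}$, and this order is tight for Schöning's walk (Theorems 5 and 6).

4. Greedy steps with such moves approximate MAX-$k$-SAT with saving $\frac14\sqrt{\epsilon/k}$ and no restarts (Theorem 7). For fixed $k$, the dependence on $\epsilon$ is optimal up to a logarithm in two classes of local search algorithms (Theorem 8).

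The lower bounds for $k$-SAT do not cover heuristics that choose a variable by the number of clauses it breaks.

**Organization of the Paper.** Section 2 treats $k$-SAT. Section 3 treats MAX-$k$-SAT and larger moves. Section 4 lists what remains open.

## 2 Main Result

The *random walk extension* mentioned in Hirsch's question adds a random flip with a fixed probability at each step. If that flip is taken from an unsatisfied clause, the extension leaves the pure walk unchanged. We therefore allow blind steps. The algorithms of [11,20], with uniform choice of the clause, are the case $p=0$.

**Algorithm 1**

**Input:** A formula $F$ in $k$-CNF, a noise level $p\in[0,1]$, and integers $R$ and $T$.

**Output:** An assignment for $F$.

**Method:**

1. Make at most $R$ runs with at most $T$ steps in total. Each run starts from a uniformly random assignment $A$ and repeats the following until it is cut off:
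   - If $A$ satisfies $F$, return $A$.
   - Otherwise make a blind step with probability $p$ and a walk step with probability $1-p$.
2. Return the best assignment visited. □

The decision to cut off a run may depend on the whole history.

At distance $xN$ from a solution, a blind step approaches it with probability $x$, and a walk step does so with probability at least $1/k$. In the worst case, walk steps help only when $x<1/k$. A fixed mixture pays for them at all larger distances. To measure the total cost, put
$$q(x)=px+\frac{1-p}{k},\qquad \psi(x)=\max\Bigl\{0,\ \log\frac{1-q(x)}{q(x)}\Bigr\},$$
$$B(x)=\int_0^x\psi(t)\,dt,\qquad c_k(p)=2^{B(1)} .$$

Our lower bounds use a version of the standard gambler's ruin argument.

**Lemma 1** *Let $J_0,J_1,\ldots$ be an integer process with $|J_{t+1}-J_t|\le1$, and let $a\le b$ be integers. Suppose that whenever $J_t=j$ with $a<j\le b$, an increase is at least $\rho_j>0$ times as likely as a decrease, conditionally on the history. Put*
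$$w_j=\rho_{a+1}\cdots\rho_j\quad(w_a=1),\qquad s(j)=\sum_{i=\max(j,a)}^{b}\frac1{w_i}.$$
*Then at most $R$ runs of the process, with at most $T$ steps in total, visit a value $\le a$ with probability at most $R\cdot\mathbf E\,s(J_0)+T/w_b$.*

**PROOF.** For $a<j\le b$, a decrease adds $\rho_j/w_j$ to $s$ and an increase subtracts $1/w_j$. So $s$ does not grow in expectation there. For $j>b$, one step adds at most $1/w_b$.

Stop a run when it is cut off or reaches a value $\le a$, where $s\ge1$. By optional stopping, a run of length $\tau$ succeeds with probability at most $\mathbf E\,s(J_0)+\mathbf E\tau/w_b$. Now sum over the runs. □

**Theorem 2** *Let $k\ge3$.*

*(a) On every satisfiable formula in $k$-CNF, a single run from any initial assignment finds a satisfying assignment within $N^3c_k(p)^N$ steps in expectation.*

*(b) There is a satisfiable formula $F_N$ in $k$-CNF on which, for every $p$, Algorithm 1 finds a satisfying assignment with probability at most*
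$$O(N^3)\cdot\Bigl(R\,(2-2/k)^{-N}+T\,c_k(p)^{-N}\Bigr).$$
*The hidden constant depends only on $k$.*

*(c) We have $c_k(0)=k-1$ and $\min_p c_k(p)=\phi_k$. The minimum is attained at $p=1-\frac k2\phi_k^{1-k}$.*

For 3-SAT, the walk thus takes time $(4/3)^N$ with restarts and $2^N$ without them. The best noise level, $p=0.427\ldots$, lowers the latter bound to $(1.618\ldots)^N$.

**PROOF.** Write $q_j=q(j/N)$. We will use
$$\min(x,1/k)\le q(x)\le\max(x,1/k). \tag{1}$$
The function $\psi$ is non-increasing, and (1) gives $N\int_0^{1/N}\psi\le\log(eN)$. Hence
$$NB(j/N)-\log(eN)\ \le\ \sum_{i=1}^{j}\psi(i/N)\ \le\ NB(j/N). \tag{2}$$

*Part (a).* Let $J$ be the distance from the current assignment to a fixed solution. Every unsatisfied clause contains a variable on which the two differ. So a step from $J=j$ decreases $J$ with probability at least $q_j$. Put
$$\tau_j=\sum_{i=j}^{N}\frac1{q_i}\prod_{l=j}^{i-1}\frac{1-q_l}{q_l},\qquad \tau_{N+1}=0 .$$
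Then $q_j\tau_j=1+(1-q_j)\tau_{j+1}$. It follows that $\tau_1+\dots+\tau_J$ drops by at least $1$ in expectation at every step until a solution is found. By (1) and (2), $1/q_i\le N$ and each product is at most $c_k(p)^N$. The initial value of the sum is therefore at most $N^3c_k(p)^N$.

*Part (b).* The formula is a variant of Papadimitriou's example [18]. It consists of

- all clauses with one positive and $k-1$ negative literals, and
- $k-1$ clauses with $k$ positive literals each, on disjoint sets of variables.

The all-true assignment satisfies $F_N$. Let $J$ be the number of false variables. If $J=j$ with $1\le j\le N-k+1$, then $j\binom{N-j}{k-1}\ge N-k+1$ clauses of the first kind are unsatisfied. If $j$ is larger, at most $k-2$ variables are true, and a clause of the second kind is unsatisfied. So the solution is unique.

An unsatisfied clause of the first kind contains exactly one false variable. For $1\le j\le N-k+1$, a walk step therefore decreases $J$ with probability at most $\frac1k+\frac{k-1}{N-k+1}$. A step of the algorithm does so with probability at most $q_j(1+C/N)$, where $C$ depends only on $k$.

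Let $b$ be the largest $j\le N-k+1$ with $q_j\le1/2$. Lemma 1 applies with $a=0$ and
$$\rho_j=\frac{1-q_j}{q_j}\Bigl(1-\frac{2C}N\Bigr).$$
By (2), $1/w_j\le O(N)\,2^{-NB(j/N)}$ for $j\le b$. At most $k-1$ of the terms $\psi(i/N)$ with $i>b$ are nonzero, and each is at most $\log(k-1)$. Consequently,
$$1/w_b\le O(N)\,c_k(p)^{-N},\qquad s(j)\le O(N^2)\,2^{-NB(j/N)} .$$

It remains to average over the initial assignment. We have
$$h(x)-B(x)=\int_0^x\Bigl(\log\frac{1-t}{t}-\psi(t)\Bigr)dt .$$
By (1), the integrand is at most $\log\frac{1-t}t-\log(k-1)$ for $t\le1/k$, and at most $0$ for $t\ge 1/k$. Thus
$$h(x)-B(x)\le h(1/k)-\tfrac1k\log(k-1)=\log\tfrac k{k-1}.$$
Since $\Pr[J_0=j]\le2^{N(h(j/N)-1)}$, we get $\mathbf E\,s(J_0)\le O(N^3)(2-2/k)^{-N}$, as required.

*Part (c).* The value $c_k(0)=k-1$ is immediate. Let $p_0=\frac{k-2}{2(k-1)}$.

If $p\le p_0$, then $q\le1/2$ on $[0,1]$, and the mean of $q$ is at most $\frac{k}{4(k-1)}$. The function $\log\frac{1-q}q$ is convex and decreasing on $(0,1/2]$, so Jensen's inequality gives $c_k(p)\ge3-4/k$. This is $5/3$ for $k=3$ and at least $2$ for $k\ge4$. In both cases it exceeds $\phi_k$.

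If $p\ge p_0$, put $y=(1-p)/k$. Substituting $q$ for $x$ in the integral gives
$$B(1)=\frac{1-h(y)}p .$$
For every $z>0$ we have $h(y)\le\log(1+z)-y\log z$, with equality when $y=z/(1+z)$. Take $z=\phi_k^{-k}$, so that $1+z=2/\phi_k$. Then
$$h(y)\le1-\log\phi_k+(1-p)\log\phi_k=1-p\log\phi_k ,$$
that is, $c_k(p)\ge\phi_k$. Equality holds at $p=1-\frac k2\phi_k^{1-k}$. This value exceeds $p_0$, since it is $0.427\ldots$ for $k=3$ and more than $1/2$ for $k\ge4$. □

**Remark 3** The proof of (b) bounds each run separately. So it also allows a new noise level in every run, with $\phi_k$ in place of $c_k(p)$.

If $p$ may change freely within a run, a long sequence of blind steps imitates a restart. Even then Schöning's bound cannot be beaten. The same proof with $\max(x,1/k)$ in place of $q(x)$ bounds the success probability by $O(N^3)(R+T)(2-2/k)^{-N}$.

## 3 Generalizations and improvements

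### 3.1 The walk on MAX-k-SAT

For MAX-$k$-SAT, walk steps can fail to help at every distance from the optimum, already when $k=2$. Part (a) below is the observation of Buhrman et al. [4], in a form that does not depend on $k$.

**Theorem 4** *Let $0<\epsilon<1/8$.*

*(a) For every formula, a random assignment is admissible with probability at least $2^{-(1-h(\epsilon))N}/\mathrm{poly}(N)$.*

*(b) There is a formula $G_N$ in 2-CNF on which, for every $p$, Algorithm 1 finds an admissible assignment with probability at most*
$$\mathrm{poly}(N)\,(R+T)\,2^{-(1-h(4\epsilon))N}.$$

*(c) If $p=0$ and $\epsilon\le0.001$, this probability is at most*
$$\mathrm{poly}(N)\bigl(R\,2^{-(1-h(4\epsilon))N}+T\cdot2.03^{-N}\bigr).$$

**PROOF.** *Part (a).* Let $m=\mathrm{OptVal}(F)$. In an optimal assignment, flip a random set of $d=\lfloor\epsilon N\rfloor-1$ variables. Each satisfied clause is lost with probability at most $d/N\le\epsilon(1-1/N)$. By Markov's inequality, at most $\epsilon m$ clauses are lost with probability at least $1/N$. So there are at least $\binom Nd/N$ admissible assignments.

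*Part (b).* Let $n=N-1$. The variables of $G_N$ are $y,x_1,\ldots,x_n$. For every $i$, take one copy of $(\bar x_i)$ and two copies of $(\bar y\vee x_i)$. Add $2n$ copies of $(y)$.

Let $J=j$ be the number of false variables $x_i$. An assignment satisfies $4n-j$ clauses if $y$ is true, and at most $3n$ clauses otherwise. So an admissible assignment has $J\le a=\lfloor4\epsilon n\rfloor$.

If $y$ is true, a walk step increases $J$, decreases $J$, or flips $y$, with probabilities in the ratio $(n-j):j:j$. If $y$ is false, a walk step cannot decrease $J$. A blind step increases or decreases $J$ in the ratio $(n-j):j$. Lemma 1 therefore applies with $b=\lfloor n/2\rfloor$ and
$$\rho_j=\frac{n-j}j,\qquad w_j=\binom{n-1}{j}\Big/\binom{n-1}{a}.$$
We have $\binom{n-1}b\ge2^{n-1}/n$, and $\binom nj\le2\binom{n-1}j$ for $j\le b$. So both $1/w_b$ and $\mathbf E\,s(J_0)$ are at most $\mathrm{poly}(n)\binom na2^{-n}$.

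*Part (c).* Merge every step that makes $y$ false with the step after it. That second step increases $J$ with probability $(n-j)/(3n-j)$ and otherwise leaves it unchanged. For the merged process we may take
$$\rho_j=\frac{n-j}{j}+\frac{n-j}{3n-j}=\frac{n-j}{j}\cdot\frac{3n}{3n-j}\ \ge\ \frac{n-j}j\,e^{j/(3n)} .$$
This does not increase $s$. It multiplies $w_b$ by at least $\exp\bigl(n(1/4-16\epsilon^2)/6-O(1)\bigr)$. For $\epsilon\le0.001$,
$$1-h(4\epsilon)+\tfrac16\bigl(\tfrac14-16\epsilon^2\bigr)\log e\ >\ 1-0.038+0.060\ >\ \log2.03 . \qquad\square$$

Part (c) does not extend to all noise levels. For $p=1$ the algorithm is the simple random walk on the cube, which mixes in polynomial time up to parity. It thus attains the bound of part (a) without restarts.

### 3.2 Replacing restarts by moves of constant size

An *$\ell$-kick* does the following $\ell$ times: choose a variable uniformly and give it a random value. Perturbations of this kind are standard in iterated local search [13]. A *step rule* is any randomized rule that determines the next assignment from the formula and the current assignment.

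**Algorithm 2**

**Input:** A formula $F$, a step rule, a constant $\ell$, a probability $p$, and an initial assignment.

**Output:** An assignment for $F$.

**Method:**

1. Until $F$ is satisfied or the time is over, make the following *move*: an $\ell$-kick with probability $p$, and one step of the rule otherwise.
2. Return the best assignment seen between moves. □

The algorithm keeps no clock or history to steer its search, and each move changes a constant number of variables if the step rule does.

**Theorem 5** *Fix a target set of assignments that contains all satisfying assignments. Suppose that $L\le3N$ steps of a rule, started from a random assignment, visit this set with probability at least $\sigma$. Let $\ell\ge2$ and $p=1/\ell$. Then from any initial assignment, Algorithm 2 visits the set within*
$$\mathrm{poly}(N)\cdot2^{O(N\log^2\ell/\ell)}/\sigma$$
*moves in expectation. The constant in the exponent is absolute.*

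**PROOF.** A Poisson number of uniform choices with mean $N\ln\ell$ touches every variable with probability $(1-1/\ell)^N$. By the Chernoff bound, this number exceeds $3N\ln\ell$ with probability at most $\ell^{-1.29N}\le\frac12(1-1/\ell)^N$.

Hence $t=\lceil3N\ln\ell/\ell\rceil$ consecutive kicks touch every variable with probability at least $\frac12(1-1/\ell)^N$. Conditionally on this event, the resulting assignment is uniform.

Divide the moves into blocks of length $t+L$. A block consists of $t$ kicks followed by $L$ steps with probability $\ell^{-t}(1-1/\ell)^L$. Whatever happened before, the block therefore succeeds with probability at least
$$\tfrac12\,\ell^{-t}(1-1/\ell)^{4N}\sigma . \qquad\square$$

This argument waits for a very unlikely sequence of moves. Nevertheless, its cost has the right order.

**Theorem 6** *Let $k\ge3$, and let $\ell$ be a sufficiently large constant. Run Algorithm 2 with walk steps on $F_N$, for any $p$, from $2^{o(N)}$ random initial assignments. If the total number of moves is at most*
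$$\Bigl((2-2/k)\,e^{\ln^2\ell/(200\ell)}\Bigr)^N,$$
*then it finds the solution with probability $o(1)$.*

Together with Theorem 5 and Schöning's bound, this shows that the best base for $k$-SAT is $2-2/k+\Theta(\log^2\ell/\ell)$.

**PROOF.** Put $g_x(\theta)=xe^\theta+(1-x)e^{-\theta}$ and
$$\Lambda_x(\theta)=(1-p)\,g_{1/k}(\theta)+p\Bigl(\frac{1+g_x(\theta)}2\Bigr)^{\ell}.$$
Let $J$ be the number of false variables. If $1\le J=xN\le N/2$, then its change $\Delta$ in one move satisfies
$$\mathbf E\,e^{-\theta\Delta}=\Lambda_x(\theta)+O(1/N), \tag{3}$$
uniformly in $p$ and in bounded $\theta$.

We first construct a positive, bounded, piecewise continuous function $\theta$ on $[0,1/2)$ with
$$\Lambda_x(\theta(x))\le1,\qquad \int_0^{1/2}\theta\ \ge\ \ln(2-2/k)+\frac{\ln^2\ell}{128\,\ell}. \tag{4}$$
For $x\le1/2$ we have $g_x(\theta)\le1$ whenever $0\le\theta\le\ln\frac{1-x}x$. So the function
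$$\theta_0(x)=\min\Bigl\{\ln(k-1),\ \ln\frac{1-x}x\Bigr\}$$
satisfies the first condition in (4). Its integral is $\ln(2-2/k)$. We increase it on one interval, which depends on $p$.

*Case $p\ge\ell^{-1/2}$.* Consider $x\le1/(2k)$. There is $c>0$, depending only on $k$, such that $g_x(\theta_0+u)\le1-2c$ for all these $x$ and all sufficiently small $u\ge0$. Also $g_{1/k}(\theta_0+u)\le e^u\le1+2u$. With $u=c\,\ell^{-1/2}/2$ we get
$$\Lambda_x(\theta_0+u)\le1+2u-pc\le1 .$$
The integral grows by $u/(2k)$, which suffices for large $\ell$.

*Case $p<\ell^{-1/2}$.* Consider $x=1/2-\xi$ with $\ell^{-1/4}\le\xi\le\ell^{-1/8}$, and let $u=\ln\ell/(16\ell\xi)$. As $\ell\to\infty$ we have $\theta_0=(4+o(1))\xi$ and $u=o(\xi)$.

On $[\theta_0,\theta_0+u]$, the derivative $g_x'(\theta)=\sinh\theta-2\xi\cosh\theta$ is at most $4\xi$. So $g_x(\theta_0+u)\le1+4\xi u$, and the second term of $\Lambda_x(\theta_0+u)$ is at most $p\,e^{2\xi u\ell}\le\ell^{-3/8}$.

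For the first term, $g_{1/k}(\theta)=\cosh\theta-(1-2/k)\sinh\theta$ and $k\ge3$ give $g_{1/k}(\theta_0+u)\le1-\xi$. Thus $\Lambda_x(\theta_0+u)\le1$. The integral grows by $\int u\,d\xi=\ln^2\ell/(128\ell)$. This proves (4).

Next choose $\beta<1/2$, $\eta>0$, and a nonnegative Lipschitz function $\vartheta$ on $[0,1]$ such that $\eta\le\vartheta\le\theta-\eta$ on $[0,\beta]$ and
$$I=\int_0^\beta\vartheta\ \ge\ \ln(2-2/k)+\frac{\ln^2\ell}{150\,\ell}.$$
These choices depend only on $k$, $\ell$, and the case.

The function $\Lambda_x$ is the moment generating function of an integer variable bounded by $\ell$ in absolute value and nonzero with probability at least $2^{-\ell}$. So $\Lambda_x''$ is bounded below by a positive constant on the relevant range. Since $\Lambda_x(0)=1$ and $\Lambda_x(\theta(x))\le1$, we obtain $\Lambda_x(\vartheta(x))\le1-\Omega(1)$ on $[0,\beta]$.

Let $\Psi(j)=\exp\bigl(-N\int_0^{j/N}\vartheta\bigr)$. Then
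$$\Psi(j+\Delta)=\Psi(j)\,e^{-\vartheta(j/N)\Delta+O(1/N)} .$$
By (3), $\Psi(J)$ does not grow in expectation while $1\le J\le\beta N$. A move from $J>\beta N$ leaves it at most $O(e^{-IN})$.

With probability $1-o(1)$, all runs start with $J>\beta N$. Since $\Psi(0)=1$, the argument of Lemma 1 bounds the success probability of $T$ moves by $o(1)+O(T+2^{o(N)})\,e^{-IN}=o(1)$. □

### 3.3 A faster local search for MAX-k-SAT

By Theorem 4, walk steps improve the saving of random sampling by at most a constant factor. Greedy steps do better. The variables of a small random set rarely share a clause, so one greedy pass sets them almost optimally. Guessing the variables outside a sparsely connected set is a familiar device in exact algorithms (see, e.g., [8]). Here the search makes that guess implicitly.

**Theorem 7** *Let $k\ge2$ and $0<\epsilon\le1/2$. There is a constant $\ell$ with the following property. On every formula in $k$-CNF and from every initial assignment, Algorithm 2 with greedy steps and $p=1/\ell$ visits an admissible assignment within*
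$$\mathrm{poly}(N)\cdot2^{(1-\frac14\sqrt{\epsilon/k})N}$$
*moves in expectation.*

**PROOF.** Let $\delta=\frac12\sqrt{\epsilon/k}\le1/4$ and $L=\lfloor\delta N\rfloor$. We show that $L$ greedy steps from a random assignment end in an admissible one with probability at least
$$(3/2)^L\,2^{-N}/k . \tag{5}$$
Since $\frac12\log(3/2)>0.29$, Theorem 5 then gives the result for large $\ell$.

Let $Z$ be an optimal assignment, and let $m=\mathrm{OptVal}(F)$. In every clause satisfied by $Z$, *mark* one variable whose literal is true. In every other clause, mark all variables.

There are at most $2m$ marks. Indeed, flipping a variable $v$ does not improve $Z$. So $v$ occurs in no more unsatisfied clauses than there are clauses in which it has the only true literal. The latter numbers sum to at most $m$.

The $L$ chosen variables are distinct with probability at least $(3/4)^L$. Condition on this, so that they form a uniformly random set $S$ of size $L$. Let $X$ count the triples $(C,u,v)$ where $u,v\in S$ are distinct variables of the clause $C$ and $u$ is marked in $C$. Then
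$$\mathbf E[2X]\le4m(k-1)\delta^2=\epsilon m(1-1/k).$$
So $2X\le\epsilon m$ with probability at least $1/k$. Whatever $S$ is, the initial assignment agrees with $Z$ outside $S$ with probability $2^{L-N}$. To prove (5), it now suffices to show that in this case the final assignment $A$ satisfies at least $m-2X$ clauses.

Call a clause *lost* if $Z$ satisfies it and $A$ does not, and *gained* in the opposite case. Call it *simple* if it has exactly one variable in $S$. A lost clause has its marked variable in $S$. Hence at most $X$ lost clauses are not simple.

Now let $v\in S$ have different values in $A$ and $Z$. Just after the step at $v$, flipping $v$ to its value in $Z$ would not improve the current assignment. This flip would satisfy every lost simple clause containing $v$. It would therefore falsify at least as many clauses. Let $C$ be one of them.

- If $C$ is simple, then it is gained.
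- If $C$ is not simple and $Z$ satisfies it, then its marked variable $u$ differs from $Z$ after the flip. So $u\in S\setminus\{v\}$.
- If $C$ is not simple and $Z$ does not satisfy it, then it has another variable $u\in S$, and $u$ is marked.

In the last two cases $X$ counts the triple $(C,u,v)$. Summing over $v$, the lost simple clauses outnumber the gained ones by at most $X$. The total loss is at most $2X$. □

The square root cannot be improved within either of the following two classes. Both allow unlimited memory and computation.

- A *sign-steered search* generates assignments while learning about the formula only through questions of one type: does flipping a given variable in a given assignment increase, decrease, or preserve the number of satisfied clauses? The search in Theorem 7 is of this kind.
- A *clause-steered search* combines random restarts, blind steps, and steps that choose an unsatisfied clause uniformly and then flip one of its variables by an arbitrary heuristic. WalkSAT [21] is of this kind.

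**Theorem 8** *Let $\epsilon$ be sufficiently small. For every search in either class and infinitely many $N$, there is a formula in 2-CNF on which the first $T$ assignments generated include an admissible one with probability at most*
$$\mathrm{poly}(N)\cdot T\cdot2^{-(1-O(\sqrt\epsilon\log(1/\epsilon)))N}.$$

**PROOF.** Let $r$ be the least even integer with $r\ge\epsilon^{-1/2}$.

*Sign-steered search.* We use disjoint cliques, a standard source of instances with many local optima (cf. [9]). Split the variables into blocks of size $r$. For each pair $u,v$ in a block, take two copies of $(u\vee v)$ and two copies of $(\bar u\vee\bar v)$.

A block with $t$ true variables has $2\binom t2+2\binom{r-t}2$ unsatisfied clauses. Passing from $t$ to $t+1$ changes this number by $2(2t-r+1)$. So it is smallest at $t=r/2$, and every flip changes it by at least $2$.

Choose $Z$ uniformly among the assignments with $r/2$ true variables in every block. There are at least $2^N(r+1)^{-N/r}$ of them. Add the $N$ unit clauses that $Z$ satisfies. A flip changes the number of satisfied unit clauses by only $1$. Hence the answers to all questions, and so the generated assignments, are independent of $Z$.

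The formula has fewer than $2rN$ clauses, and an assignment at distance $j$ from $Z$ satisfies at least $j$ fewer than $Z$. A fixed assignment is therefore admissible for at most $2^{h(2r\epsilon)N}$ choices of $Z$. For some $Z$, the success probability is at most
$$T\cdot2^{-(1-h(2r\epsilon)-\log(r+1)/r)N}.$$

*Clause-steered search.* Take $r+1$ copies of $(x_i)$ and $r$ copies of $(\bar x_i)$ for every $i$. An admissible assignment has at most $(r+1)\epsilon N$ false variables. All clauses are units, so the heuristic has no choice. Lemma 1 applies to the number of false variables with
$$\rho_j=\frac r{r+1}\cdot\frac{N-j}j .$$
The calculation in Theorem 4(b) bounds the success probability by
$$\mathrm{poly}(N)\cdot T\cdot(1+1/r)^N\,2^{-(1-h((r+1)\epsilon))N}.$$

Both bounds have the required form. □

## 4 Conclusion

Polynomially many restarts do not suffice for the bounds of Schöning and Hirsch with their original walks. For $k$-SAT, single random flips at a fixed rate recover exactly the Monien–Speckenmeyer bound. Random moves of a large constant size recover Schöning's base to any prescribed accuracy. For MAX-$k$-SAT, such moves together with greedy steps give a saving of order $\sqrt{\epsilon/k}$, against $\epsilon/k$ in [11].

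### 4.1 Further work

The constant $\phi_k$ comes from a branching recurrence in [15] and from an entropy inequality in Theorem 2. We do not know a direct correspondence between the two algorithms. It would also be useful to find out experimentally whether rare larger kicks outperform frequent single flips on structured formulas, as they do on $F_N$.

### 4.2 Open Questions

1. Can WalkSAT with break counts and a fixed noise level beat $\phi_k^N$ without restarts? The formula $F_N$ does not rule this out, because break counts identify its false variables near the solution.
2. Close the logarithmic gap between Theorems 7 and 8.
3. Theorem 8 does not cover searches that use the size of an improvement, such as steepest ascent or simulated annealing. Can one of them achieve a saving $\epsilon^{\gamma}$ with $\gamma<1/2$?
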